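# A sharp validation fraction for safe variable selection in logistic regression with error-prone data

Claude

*Autonomous unpublished manuscript*

## Abstract

With error-prone data and a validation subsample, a selector that relies on a model for the errors can fail when that model is wrong, while one that avoids such a model can need more data. We determine the cost of asking for two guarantees at once, each with probability tending to one: exact selection when the error model holds, and no false selection under any error mechanism. The setting is logistic regression of growing dimension, with errors in the response, the covariates, or both, and each subject is validated with a fixed probability $\delta$. We assume regular sub-Gaussian covariates, a sufficiently sparse coefficient vector of bounded norm, and an error model under which the score can be imputed consistently. Any selector that is uniformly consistent under the error model can then be given both guarantees by multiplying its sample size by $(1+\varepsilon)\max\{1,(1+\delta)^2/(16\delta)\}$, for any $\varepsilon>0$. This factor cannot be improved in general. Protection is therefore always free, to first order, if and only if $\delta\ge 7-4\sqrt3\approx0.072$. For misclassified responses, we also find the exact additional sample size requirement for each consistently estimable error model.

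## 1 Introduction

Penalized methods such as the Lasso (Tibshirani, 1996) and SCAD (Fan and Li, 2001) made variable selection feasible with many covariates. For accurately measured data its limits are well understood, and sharp thresholds for exact selection are available in sequence models (Butucea et al., 2018; Gao and Stoev, 2020).

Many studies, however, measure their variables accurately only on a validation subsample (Carroll et al., 2006; Yi, 2017). Guo, Yi and Wang (2026) studied selection in this design for misclassified binary responses. In fixed dimension, they proved oracle properties for a parametric method, which models the misclassification probabilities, and for a semiparametric method, which estimates them by kernels. Their simulations show a dilemma: the first method does better when its model is right, and the second when it is wrong. They left open the cases of growing dimension and of errors in both responses and covariates.

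For estimation, this dilemma is familiar. Augmented inverse probability weighting is valid under every error mechanism, and its efficiency theory is known (Robins, Rotnitzky and Zhao, 1994; Yu and Nan, 2006). Related methods use predictions or surrogates, also in high dimensions (Angelopoulos et al., 2023; Hou, Guo and Cai, 2023; Zhang, Ye and Li, 2026). But the semiparametric variance bound generally exceeds the parametric one, and a gain under the smaller model must be paid for outside it (Bickel, 1984; Armstrong, Kline and Sun, 2025).

We show that selection behaves differently. Call a selector *safe* if, under every error mechanism, it includes an inactive covariate with vanishing probability. Let $\delta$ be the validation probability and put

$$\kappa=\frac{(1+\delta)^2}{4\delta}.$$

Under the design, sparsity and estimability conditions of Section 2, we prove three results.

1. Any selector that is consistent under a working error model can be made safe, and remain consistent, with about $\max(1,\kappa/4)$ times as many observations. The errors may affect the response and the covariates.
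2. For misclassified responses, safety adds exactly one requirement, namely that the sample size reach an explicit value $n_c$. Consistency under all misclassification mechanisms requires at least $4n_c$.
3. The factor $\max(1,\kappa/4)$ is sharp.

For example, with 10% validation, a selector that is consistent under all misclassification mechanisms can need three times the data of a parametric selector. Making the parametric selector safe costs nothing to first order.

The closest methods screen variables and then test them, using a split sample or tests that remain valid given the screening statistics (Wasserman and Roeder, 2009; Dai et al., 2012; Yu and Guo, 2026). To reach the sharp constant, we let both stages use almost all the data and make no multiplicity correction. We combine the intersection–union principle (Berger, 1982) with agreement across subsamples, an idea from stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013) and private model selection (Thakurta and Smith, 2013). Other bounds for inference after black-box selection restrict how strongly the selector depends on the data (Zrnic and Jordan, 2023; Banerjee, 2026). Ours places no restriction on the selector.

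Section 2 gives the setup. Section 3 presents the method and its guarantee for general errors. Section 4 gives the exact results for misclassified responses, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Notation and model setup

Let $Y\in\{0,1\}$ be the response, $Z\in\mathbb R^p$ the covariates, and $X=(1,Z^{\mathrm T})^{\mathrm T}$. We assume

$$P(Y=1\mid Z)=\mu_\beta=\{1+\exp(-X^{\mathrm T}\beta)\}^{-1},\qquad \beta=(\beta_0,\ldots,\beta_p)^{\mathrm T}.$$

Write $v_\beta=\mu_\beta(1-\mu_\beta)$, and omit the subscript at the true value. Vectors in $\mathbb R^p$ are given a zero intercept when needed. Let $S(\beta)=\{j\ge1:\beta_j\ne0\}$ and

$$\mathcal B=\{\beta:|S(\beta)|\le s,\ \|\beta\|_2\le r\},\qquad \mathcal B_\tau=\{\beta\in\mathcal B:|\beta_j|\ge\tau\text{ for all }j\in S(\beta)\}.$$

Every subject has an error-prone record $W$. Its conditional law $\gamma$ given $(Y,Z)$ is the *mechanism*, and is unrestricted. An independent indicator $R\sim\text{Bernoulli}(\delta)$ determines whether the subject is validated. We observe $n$ independent copies of $(W,R,RY,RZ)$, and write $\Pi f=E(f\mid W)$.

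A *misclassification mechanism* has $W=(Y^*,Z)$ with $Y^*$ binary. It is specified by the functions $\gamma_{01}(z)=P(Y^*=1\mid Y=0,Z=z)$ and $\gamma_{10}(z)=P(Y^*=0\mid Y=1,Z=z)$.

A *working model* $\Gamma$ is a nonempty set of mechanisms. Limits are taken as $p\to\infty$. The constants $\delta\in(0,1)$, $r>0$ and $L$ below are fixed and known, while $n$, $s$, $\tau$, $\Gamma$ and the law of $Z$ may vary with $p$. A selector $\widehat S$ is

- *consistent for $\Gamma$* if $\sup_{\beta\in\mathcal B_\tau,\gamma\in\Gamma}P\{\widehat S\ne S(\beta)\}\to0$;
- *safe* if $\sup_{\beta\in\mathcal B,\gamma}P\{\widehat S\not\subseteq S(\beta)\}\to0$, where $\gamma$ ranges over all mechanisms.

Let $\Sigma=E(ZZ^{\mathrm T})$, let $\theta_j=\Sigma^{-1}e_j$ be the $j$th column of its inverse, and let $\omega_j=(\Sigma^{-1})_{jj}$. We use the following conditions.

**(C1)** $EZ=0$ and $\max_j\|\theta_j\|_1\le L$. For all vectors $u$ and symmetric matrices $A$, $\|u^{\mathrm T}Z\|_{\psi_2}\le L\|u\|_2$ and $\operatorname{Var}(Z^{\mathrm T}AZ)\le L\|A\|_F^2$.

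**(C2)** $1\le s\le p$ and $s\tau\to0$.

**(C3)** Let $G=\Pi\{Z(Y-\mu)\}$. Whenever $\liminf m\tau^2/\log p>0$, some estimator based on $m$ observations satisfies $\max_jE\{\widehat G_j(W)-G_j(W)\}^2\to0$ in probability, uniformly over $\mathcal B\times\Gamma$. The expectation is over a new subject.

For misclassified responses we use a more direct condition, which implies (C3), as shown in Appendix B.

**(C4)** $\Gamma$ consists of misclassification mechanisms, and there are $[0,1]$-valued estimators with $E|\widehat\gamma_{01}-\gamma_{01}|+E|\widehat\gamma_{10}-\gamma_{10}|\to0$ in the sense of (C3).

**Remark 1.** Condition (C1) covers bounded linear transformations of independent, centered, uniformly sub-Gaussian variables whose precision matrix has bounded absolute row sums. Autoregressive Gaussian designs are an example. The relevant sample sizes have order $\tau^{-2}\log p$, at which (C2) reads $s^2\log p=o(n)$. Thus $p$ may greatly exceed $n$.

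**Remark 2.** Conditions (C3) and (C4) require no rate, and require nothing when the working model is wrong. Least squares on the validated subjects gives (C4) for classes of pseudo-dimension $o(\tau^{-2}\log p)$. These include logistic misclassification models with $o(\tau^{-2})$ active covariates at unknown positions. For errors of any type, (C3) holds when the mechanism and the covariate law are known (Appendix B).

## 3 Certified selection method

### 3.1 Agreement across blocks

Let $\mathcal A$ be any selector that takes $n_0$ observations. Divide the $n$ subjects into $K\ge2$ equal blocks, discarding fewer than $K$ subjects if necessary, and suppose that $N=n(1-1/K)\ge n_0$. For each block, apply $\mathcal A$ to the first $n_0$ subjects outside it. This gives sets $\widehat S^{(1)},\ldots,\widehat S^{(K)}$.

Let $F_j$ be the event that a test rejects $\beta_j=0$. The test may use all the data. Define

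$$\widehat S_{\rm c}=\begin{cases}\widehat S^{(1)},&\text{if }\widehat S^{(1)}=\cdots=\widehat S^{(K)}\text{ and }F_j\text{ occurs for every }j\in\widehat S^{(1)},\\ \varnothing,&\text{otherwise.}\end{cases}$$

**Lemma 1.** *If $P(F_j)\le\alpha$ for every $j\notin S(\beta)$, then $P\{\widehat S_{\rm c}\not\subseteq S(\beta)\}\le\alpha^{1/K}$.*

The bound involves neither $p$ nor $\mathcal A$. It remains to construct tests that are valid under every mechanism and powerful under $\Gamma$.

### 3.2 Test statistics

We combine augmented weighting with the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), using balancing constraints as in Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). The construction involves a weight function $\widehat a(Z)\in[\delta,1]$. In this section $\widehat a=1$.

Put $\lambda=(\log p/n)^{1/2}$, and call the first block the pilot. From its first half, compute $\widehat G$. From the validated subjects in that half, compute a logistic Lasso estimate $\widehat\beta$ with penalty a sufficiently large multiple of $\lambda$, the second moment matrix $\widehat\Sigma$, and

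$$\widehat\theta_j\in\arg\min_{\|u\|_1\le L}\ \big(\tfrac12u^{\mathrm T}\widehat\Sigma u-e_j^{\mathrm T}u\big).$$

Write $\widehat\mu=\mu_{\widehat\beta}$ and $\widehat v=v_{\widehat\beta}$. Let $\widehat J$ be the average of $\widehat a\widehat v$ over the validated subjects in the second half of the pilot. With $[\,\cdot\,]_B$ denoting clipping to $[-B,B]$, set

$$\widetilde w_j(Z)=\widehat a(Z)\,\widehat\theta_j^{\mathrm T}Z/\widehat J,\qquad \widehat g_j(W)=\big[\widehat\theta_j^{\mathrm T}\widehat G(W)/\widehat J\big]_B.$$

On the $N$ remaining subjects, define $\langle f,g\rangle_N=(N\delta)^{-1}\sum_iR_if_ig_i$, with norm $\|\cdot\|_N$. Let $w_j$ be the vector of weights on the validated subjects that is closest to $\widetilde w_j$ in this norm, subject to

$$\|\langle w_j,\widehat vX\rangle_N-e_j\|_\infty\le C_0\lambda. \tag{1}$$

Our statistic is

$$T_j=\widehat\beta_j+\langle w_j,Y-\widehat\mu\rangle_N+\frac1N\sum_i\Big(1-\frac{R_i}\delta\Big)\widehat g_j(W_i),$$

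with $T_j=0$ if any step is infeasible. Take $F_j=\{|T_j|>\eta\lambda\}$ for a small constant $\eta>0$. The *certified selector* is

$$\widehat S=\widehat S_{\rm c}\cup\{j:|T_j|>C_1\lambda\}. \tag{2}$$

Apart from $K$ runs of $\mathcal A$ and one fit of the working model, it requires only convex programs.

### 3.3 Asymptotic properties

**Theorem 1.** *Assume (C1)–(C3). Let $\mathcal A$ be consistent for $\Gamma$ with $n_0$ observations. Fix $\varepsilon>0$ and let*

$$n\ge(1+\varepsilon)\max\Big\{1,\frac{(1+\delta)^2}{16\delta}\Big\}\,n_0.$$

*Then the tuning constants can be chosen, depending only on $(\varepsilon,\delta,r,L)$, so that:*

*(i) the certified selector (2) is consistent for $\Gamma$;*

*(ii) it is safe;*

*(iii) it contains every $j\ge1$ with $|\beta_j|>2C_1\lambda$ with probability tending to one, uniformly over $\mathcal B$ and all mechanisms.*

*In particular, $(1+\varepsilon)n_0$ observations suffice whenever $\delta\ge7-4\sqrt3$.*

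**Remark 3.** The selector $\mathcal A$ may be an optimal one that knows the mechanism exactly. If its model is wrong, parts (ii) and (iii) still give exact selection once all nonzero coefficients exceed a constant multiple of $(\log p/n)^{1/2}$.

**Remark 4.** The constant has an informal explanation. Among $s$ active covariates, some estimates fall about $\sqrt{2\log s}$ standard errors below their true values, while some inactive estimates rise at least as far above zero. Selection needs $\tau$ to cover both deviations. Checking a stable proposal needs it to cover only the first. The check can therefore tolerate four times the variance, and giving up the error model inflates the variance by at most $\kappa$.

## 4 Misclassified responses

### 4.1 The exact requirement for safety

For a misclassification mechanism, let $\mu^*=P(Y^*=1\mid Z)$ and $\pi=P(Y=1\mid Y^*,Z)$. Define

$$\rho=\frac{(1-\gamma_{01}-\gamma_{10})^2\,v}{\mu^*(1-\mu^*)},\qquad a=\Big(\rho+\frac{1-\rho}\delta\Big)^{-1}, \tag{3}$$

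with $0/0=0$. Here $\rho$ is the squared correlation between $Y$ and $Y^*$ given $Z$, so that

$$E\{(\pi-\mu)^2\mid Z\}=\rho v,\qquad E\{(Y-\pi)^2\mid Z\}=(1-\rho)v. \tag{4}$$

The function $a$ is the weight in the efficient score for a surrogate outcome; see Yu and Nan (2006). Under (C4), the *weighted version* of (2) uses the plug-in estimates $\widehat a$ and $\widehat\pi$ from the first half of the pilot, together with $\widehat G=\widehat aZ(\widehat\pi-\widehat\mu)$.

Order the $\omega_j$ as $\omega_{(1)}\ge\cdots\ge\omega_{(p)}$, and set

$$n_c=\frac{2\max_{1\le k\le s}\omega_{(k)}\log k}{\tau^2\inf_{\beta\in\mathcal B,\gamma\in\Gamma}E(av)}.$$

**Theorem 2.** *Assume (C1), (C2) and (C4), and fix $\varepsilon\in(0,1)$.*

*(i) If $\mathcal A$ is consistent for $\Gamma$ with $n_0$ observations and $n\ge(1+\varepsilon)\max(n_0,n_c)$, then the weighted version of (2), with suitable tuning constants, satisfies all three conclusions of Theorem 1.*

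*(ii) If $n\le(1-\varepsilon)n_c$, then every selector consistent for $\Gamma$ includes an inactive covariate with probability tending to one, along some sequence of coefficients in $\mathcal B_\tau$ and misclassification mechanisms.*

*(iii) If $n\le(4-\varepsilon)n_c$, then no selector is consistent for the class of all misclassification mechanisms.*

**Remark 5.** By (i) and (ii), the sample size needed for safe and consistent selection is, to first order, the larger of $n_c$ and the size needed for consistency alone. The value $n_c$ is at most of order $\tau^{-2}\log s$, whereas consistency requires order $\tau^{-2}\log p$. Hence safety is free at every fixed $\delta$ when $s=p^{o(1)}$.

### 4.2 Sharpness of the validation fraction

**Theorem 3.** *Fix $\delta,\vartheta\in(0,1)$ and $\varepsilon>0$. Let $s=\lfloor p^\vartheta\rfloor$ and $s\tau\to0$. Let the $Z_j$ be independent centered Gaussian variables, with variance $1$ for $j\le s$ and $1/\vartheta$ otherwise. Let $\Gamma$ consist of the single mechanism $\gamma_{01}=\gamma_{10}=(1-2^{-1/2})/2$. If $r>0$ is sufficiently small, then some selector is consistent for $\Gamma$ with a sample size $n_0$ satisfying*

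$$\liminf\frac{n_c}{n_0}\ge\frac{\kappa}{4(1+\varepsilon)}.$$

*Consequently the factor $\max(1,\kappa/4)$ in Theorem 1 cannot be reduced for any $\delta$. In particular, safety can have a first-order cost at every $\delta<7-4\sqrt3$.*

For $\vartheta<1/2$, this example allows $p/n\to\infty$. Table 1 evaluates the factors.

**Table 1.** Worst-case sample size relative to consistent selection under the working model.

| $\delta$ | 0.01 | 0.05 | $7-4\sqrt3$ | 0.1 | 0.3 | 0.5 |
|---|---|---|---|---|---|---|
| Consistent under all misclassification: at least $\kappa$ | 25.5 | 5.51 | 4 | 3.025 | 1.408 | 1.125 |
| Safe and consistent for $\Gamma$: exactly $\max(1,\kappa/4)$ | 6.38 | 1.38 | 1 | 1 | 1 | 1 |

## 5 Discussion

Under our conditions, validating 7.2% of a study suffices to use an error model at full strength for selection while guarding against false selections when that model fails. The fraction does not depend on the size of the errors or on which variables they affect, and no smaller fraction has this property.

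The results are asymptotic and concern the logit link with completely random validation. The bound $\alpha^{1/K}$ can decay slowly, so we make no claim about performance at moderate sample sizes. Certification also accepts or rejects a proposed set as a whole. If some nonzero coefficients lie below $\tau$, the selector remains safe but may return only the second set in (2). Finally, with errors in the covariates, Theorem 1 bounds the cost of safety, but we have not determined that cost for each working model.

## Appendix A: Preliminary results

The constants $c,C>0$ may change from line to line and do not depend on $p$, $\beta$ or $\gamma$. Uniform statements are proved along arbitrary sequences of parameters, and all arguments apply along subsequences. Put $\bar\Sigma=E(XX^{\mathrm T})$ and $\ell=\lceil\log p\rceil$.

**Proof of Lemma 1.** If $\mathcal A$ is randomized, use one independent seed for all runs and condition on it. The sets $\widehat S^{(k)}$ have a common law; write $q_A=P(\widehat S^{(1)}=A)$.

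The generalized Hölder inequality of Finner (1992) gives the following. For $K$ independent blocks and events $A_k$ that do not depend on block $k$,

$$P\Big(\bigcap_kA_k\Big)\le\prod_kP(A_k)^{1/(K-1)}.$$

Thus, for a set $A$ containing an inactive index,

$$P(\widehat S_{\rm c}=A)\le\min\{q_A^{K/(K-1)},\alpha\}\le q_A\,\alpha^{1/K}.$$

Summing over $A$ proves the lemma. ∎

For a law $P$ of $(Y,Z,W)$ and a function $q$ of these variables, define

$$\mathcal I_P(q)=E(\Pi q)^2+\delta E(q-\Pi q)^2=E\{Rq+(1-R)\Pi q\}^2.$$

This is the observed information when $q$ is the full-data score.

**Lemma 2.** *Assume (C1) and (C2).*

*(a) The eigenvalues of $\bar\Sigma$, and of $E(v_bXX^{\mathrm T})$ for $\|b\|_2\le r+1$, lie in $[c,C]$.*

*(b) If $|w(Z)|\le1$, then $\|E(wXX^{\mathrm T})-E(w)\bar\Sigma\|_F\le C$. Moreover, $|E\{w(\theta_j^{\mathrm T}Z)^2\}-\omega_jE(w)|\le C\ell^{-1/2}$ for all but $\ell$ indices $j$.*

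*(c) If a selector with $n$ observations is consistent for some $\Gamma$, then $n\tau^2\ge c\log p$ for large $p$.*

*(d) Suppose that $\mathrm{TV}(P,P')\to0$, that $E_Pq^4+E_{P'}q'^4\le C$, and that $q-q'\to0$ in $P$-probability. Then $\mathcal I_P(q)-\mathcal I_{P'}(q')\to0$.*

**Proof.** (a) Condition (C1) bounds the operator norms of $\Sigma$ and $\Sigma^{-1}$. By Cauchy–Schwarz, for a large constant $M$ the event $|X^{\mathrm T}b|>M$ contributes at most half of $E(u^{\mathrm T}X)^2$. Outside this event $v_b$ is bounded below.

(b) Call the matrix difference $\Delta$. For symmetric $A$, (C1) gives $\operatorname{tr}(A\Delta)=\operatorname{Cov}(w,X^{\mathrm T}AX)\le C\|A\|_F$. Take $A=\Delta$. The scalar differences are diagonal entries of $\bar\Sigma^{-1}\Delta\bar\Sigma^{-1}$, so their squares have bounded sum.

(c) Fix a mechanism in $\Gamma$. The $p$ hypotheses $\beta=\tau e_j$ have pairwise Kullback–Leibler divergences at most $Cn\tau^2$, even with full data. Apply Fano's inequality.

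(d) We have $\mathcal I_P(q)=Eq^2-(1-\delta)\inf_gE\{q-g(W)\}^2$. Clipping $q$ and $q'$ at level $t$ changes them by at most $C/t$ in their respective $L^2$ norms. After clipping, their difference tends to zero in $L^2(P)$, and the infima can be restricted to $|g|\le t$. Replacing $P$ by $P'$ then changes each expectation by at most $4t^2\mathrm{TV}(P,P')$. Let $p\to\infty$ and then $t\to\infty$. ∎

## Appendix B: Analysis of the certified selector

Assume $n\tau^2\ge c\log p$, so that $s\lambda\to0$. We treat both versions together, with $a=1$ in the unweighted version and $a$ as in (3) in the weighted version. Define

$$J=E(av),\qquad \phi_j=\frac{a\,\theta_j^{\mathrm T}Z\,(Y-\mu)}{J},\qquad V_j=E(\Pi\phi_j)^2+\delta^{-1}E(\phi_j-\Pi\phi_j)^2.$$

By Lemma 2(a), $J$, $\omega_j$ and $V_j$ lie in $[c,C]$.

### B1. Pilot estimates

We use the standard bound for the logistic Lasso. For sub-Gaussian covariates with second moment eigenvalues in $[c,C]$, a coefficient vector of bounded norm, and $s\lambda^2\to0$, with probability tending to one,

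$$\|\widehat\beta-\beta\|_2\le C\sqrt s\lambda,\qquad\|\widehat\beta-\beta\|_1\le Cs\lambda \tag{5}$$

(Negahban et al., 2012, Section 4.4; Wainwright, 2019, Chapter 9). The intercept causes no difficulty: replacing $(X,Y)$ by $(-X,1-Y)$ with probability one half centers the design and leaves the loss unchanged.

By Bernstein's inequality, the entries of $\widehat\Sigma-\Sigma$ are at most $C\lambda$ in absolute value with probability tending to one. On the ball $\|u\|_1\le L$, the objective defining $\widehat\theta_j$ is then within $C\lambda$ of its population version, which is strongly convex with minimizer $\theta_j$. Together with Chebyshev's inequality for $\widehat J$, this gives

$$\max_j\|\widehat\theta_j-\theta_j\|_2\le C\sqrt\lambda,\qquad|\widehat J-E(\widehat a\widehat v)|\le\lambda \tag{6}$$

with probability tending to one. Both (5) and (6) hold under every mechanism.

For $\gamma\in\Gamma$ we also have, in probability,

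$$E(\widehat a-a)^4\to0,\qquad\max_jE\big[\widehat G_j-\Pi\{aZ_j(Y-\mu)\}\big]^2\to0. \tag{7}$$

In the unweighted version this is (C3). In the weighted version, let

$$d=|\widehat\mu-\mu|+|\widehat\gamma_{01}-\gamma_{01}|+|\widehat\gamma_{10}-\gamma_{10}|.$$

Then $Ed\to0$ in probability, and $d$ bounds the total variation distance between the fitted and true laws of $(Y,Y^*)$ given $Z$. The function $\pi$ minimizes the conditional squared prediction error, with minimum $(1-\rho)v$, and $\widehat\pi$ does so under the fitted law. Hence

$$E\{(\widehat\pi-\pi)^2\mid Z\}\le2d,\qquad|(1-\widehat\rho)\widehat v-(1-\rho)v|\le d.$$

Since $1/v$ is bounded in probability, $\widehat a-a\to0$ in probability. Boundedness and Cauchy–Schwarz now give (7). The same argument with $\widehat G=Z(\widehat\pi-\widehat\mu)$ shows that (C4) implies (C3).

To verify the last claim of Remark 2, put $q'=[Z_j(Y-\widehat\mu)]_t$ and $\widehat G_j=E_{\widehat\beta,\gamma}(q'\mid W)$. Comparing prediction errors in the same way gives $E(\widehat G_j-\Pi q')^2\le Ct^2\|\widehat\beta-\beta\|_2$. Condition (C3) follows by taking $t\to\infty$ with $t^2\sqrt s\tau\to0$.

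### B2. Deviations of the test statistics

**Proposition 1.** *Fix $K$ and a sufficiently large $C_0$.*

*(i) For every $B$ there is $C_1$ such that, for every $\eta>0$, uniformly over $\mathcal B$ and all mechanisms,*

$$\max_jP(|T_j-\beta_j|>\eta\lambda)\to0,\qquad P\big(\max_j|T_j-\beta_j|>C_1\lambda\big)\to0.$$

*(ii) For every $\eta>0$ there is $B$ such that, uniformly over $\mathcal B\times\Gamma$ and nonrandom orderings $j_1,\ldots,j_p$, with probability tending to one,*

$$|T_{j_k}-\beta_{j_k}|\le(2V_{j_k}\log k/N)^{1/2}+\eta\lambda\qquad\text{for all }k.$$

**Proof.** Condition on a pilot satisfying (5) and (6).

*Step 1: the weights.* Let $H=E(\widehat a\widehat vXX^{\mathrm T})$ and $d_j=H^{-1}e_j-\widehat\theta_j/\widehat J$. By Lemma 2(a,b),

$$\|H^{-1}-\bar\Sigma^{-1}/E(\widehat a\widehat v)\|_F\le C.$$

With (6), this shows that $\max_j\|d_j\|_2\le C$. It also shows that, for fixed $\zeta>0$ and large $p$, at most $C/\zeta^2$ indices have $\|d_j\|_2>\zeta$.

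The function $w_j^\circ=\widehat aX^{\mathrm T}H^{-1}e_j$ satisfies $E(w_j^\circ\widehat vX)=e_j$. By Bernstein's inequality and a union bound, the following hold for all $j$ with probability tending to one: $w_j^\circ$ satisfies (1), $\|\widetilde w_j\|_N\le C$, and $\|X^{\mathrm T}d_j\|_N\le C\|d_j\|_2$. This event is determined by the $(R_i,Z_i)$. On it,

$$\|w_j-\widetilde w_j\|_N\le\|w_j^\circ-\widetilde w_j\|_N\le C\|d_j\|_2. \tag{8}$$

*Step 2: linearization.* Let $U_j$ be the average over the $N$ subjects of

$$\psi_j=\frac R\delta\widetilde w_j(Z)(Y-\mu)+\Big(1-\frac R\delta\Big)\widehat g_j(W),$$

and let $U_j'=\langle w_j-\widetilde w_j,Y-\mu\rangle_N$. Expanding $\mu$ around $\widehat\beta$ and using (1) gives

$$|T_j-\beta_j-U_j-U_j'|\le C_0\lambda\|\widehat\beta-\beta\|_1+\|w_j\|_N\,\big\|\{X^{\mathrm T}(\widehat\beta-\beta)\}^2\big\|_N.$$

By (5) and Markov's inequality, the maximum of the right side over $j$ is $O_P(s\lambda^2)=o_P(\lambda)$.

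Given the $(R_i,Z_i)$, the weights are fixed and the $Y_i-\mu_i$ are independent, centered and bounded. On the event in Step 1, Hoeffding's inequality and (8) give $|U_j'|\le C\|d_j\|_2(x/N)^{1/2}$, except with probability $2e^{-x}$. Take $x=2\log p$ when $\|d_j\|_2\le\zeta$, and $x=\zeta^2\log p$ for the boundedly many other indices. Then $\max_j|U_j'|\le C\zeta\lambda$ with probability tending to one. As $\zeta$ is arbitrary,

$$\max_j|T_j-\beta_j-U_j|=o_P(\lambda). \tag{9}$$

*Step 3: tails.* Under every mechanism, $\psi_j$ is centered with sub-Gaussian norm at most $C(1+B)$. Together with (9), this proves (i).

For $\gamma\in\Gamma$, (5)–(7) and $\|\widehat\theta_j\|_1\le L$ show that $\widetilde w_j(Y-\mu)-\phi_j$ and $\widehat\theta_j^{\mathrm T}\widehat G/\widehat J-\Pi\phi_j$ have $L^2$ norms $o_P(1)$, uniformly in $j$. Clipping changes $\Pi\phi_j$ by at most $C/B$ in $L^2$. Therefore $E\psi_j^2\le V_j+C/B+o_P(1)$.

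Fix $\zeta\in(0,1)$ and take $B$ large. For $|t|\le1$ we have $\log Ee^{t\psi_j}\le t^2E\psi_j^2/2+C_B|t|^3$. Outside a pilot event of vanishing probability, Chernoff's bound with $t=O(\lambda)$ then gives

$$P\big[|U_j|>\{2(V_j+\zeta)x/N\}^{1/2}\big]\le2e^{-x},\qquad0\le x\le2\log p.$$

For $j=j_k$, take $x=\log k+\zeta\log p$. The probabilities sum to at most $2(1+\log p)p^{-\zeta}\to0$. The thresholds are at most $(2V_{j_k}\log k/N)^{1/2}+C\sqrt\zeta\lambda$, with $C$ independent of $B$. Choosing $\zeta$ small and using (9) proves (ii). ∎

### B3. A sufficient sample size

Let $V_{(k)}$ be the $k$th largest of $V_1,\ldots,V_p$, and put

$$n_V=2\tau^{-2}\sup_{\mathcal B\times\Gamma}\ \max_{k\le s}V_{(k)}\log k.$$

**Proposition 2.** *Let $\mathcal A$ be consistent for $\Gamma$ with $n_0$ observations. If $n\ge\{1+\varepsilon-o(1)\}\max(n_0,n_V)$, then the three conclusions of Theorem 1 hold.*

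**Proof.** Choose $K$ so that $N\ge(1+\varepsilon/2)\max(n_0,n_V)$ for large $p$. Lemma 2(c) gives $\lambda\le C\tau$. Safety and conclusion (iii) follow from Lemma 1 and Proposition 1(i), for any fixed $\eta$ and $B$.

Now let $\beta\in\mathcal B_\tau$ and $\gamma\in\Gamma$. With probability tending to one, all $K$ runs return $S(\beta)$. Apply Proposition 1(ii) with the active indices listed first, in decreasing order of $V_j$. Then $V_{j_k}\le V_{(k)}$ for $k\le|S(\beta)|$. With probability tending to one, every active $j$ therefore satisfies

$$|T_j|\ge\tau\{1-(1+\varepsilon/2)^{-1/2}\}-\eta\lambda.$$

For small $\eta$ this exceeds $\eta\lambda$. Hence $\widehat S_{\rm c}=S(\beta)$, and safety completes the proof of consistency. ∎

## Appendix C: Lower bounds

The first lemma uses the truncated second moment method, as in Ingster (1997).

**Lemma 3.** *Let $k\to\infty$, $\tau\le1/k$ and $n\tau^2\le C\log k$. Let $Q_1,\ldots,Q_k$ be laws with $dQ_j/dP=1+h_j$, where $h_j=\tau f_j+\tau^2f_j'$. Suppose that, under $P$, the fourth moments of $f_j$ and $f_j'$ and the operator norm of the matrix $(Ef_if_j)$ are bounded. If $n\tau^2\max_jEf_j^2\le(2-\varepsilon)\log k$ for a fixed $\varepsilon\in(0,1)$, then*

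$$\mathrm{TV}\Big(P^n,\ k^{-1}\sum_jQ_j^n\Big)\to0.$$

**Proof.** Note that $n\tau^3\to0$. Put $t=\varepsilon/4$, $\Lambda_j=dQ_j^n/dP^n$, and $\bar\Lambda_j=\Lambda_j1(\Lambda_j\le k^{1-t})$. For $h\ge-1$,

$$(1+h)^{1+t}\le1+(1+t)h+\tfrac12t(1+t)h^2+C|h|^3.$$

Consequently

$$1-E\bar\Lambda_j\le k^{-t(1-t)}E\Lambda_j^{1+t}\le\exp\{-t\varepsilon^2(\log k)/8+o(1)\}\to0.$$

If $|Ef_if_j|\le(\log k)^{-2}$, then $E\bar\Lambda_i\bar\Lambda_j\le(1+Eh_ih_j)^n\le1+o(1)$. By the operator norm bound, there are at most $Ck\log^4k$ other pairs, and each has $E\bar\Lambda_i\bar\Lambda_j\le k^{1-t}$. Thus $k^{-1}\sum_j\bar\Lambda_j\to1$ in $L^2$, and so $k^{-1}\sum_j\Lambda_j\to1$ in $L^1$. ∎

Take $\beta\in\mathcal B$, a mechanism $\gamma$, and a function $\chi(Y,Z,W)$ with $|\chi|\le C$ and $E_\gamma(\chi\mid Y,Z)=0$. For $t\in\mathbb R^p$, define the tilted mechanism $\gamma_t$ by

$$\frac{d\gamma_t}{d\gamma}=\frac{\exp(\chi\,t^{\mathrm T}Z)}{E_\gamma\{\exp(\chi\,t^{\mathrm T}Z)\mid Y,Z\}}.$$

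Let $q_j=\omega_j^{-1}\theta_j^{\mathrm T}Z\,(Y-\mu+\chi)$, and let $I_j=\mathcal I(q_j)$, computed under $(\beta,\gamma)$. Since $\chi$ is conditionally centered, Lemma 2(a) gives $I_j\ge\delta Eq_j^2\ge c$.

**Proposition 3.** *Assume (C1) and (C2). Let $D$ be a set of $k$ indices with $p^c\le k\le s$, and fix $\varepsilon>0$.*

*(i) If $n\tau^2\max_{j\in D}I_j\le(8-\varepsilon)\log k$, no selector is consistent for $\{\gamma_t:t\in\mathbb R^p\}$.*

*(ii) If $n\tau^2\max_{j\in D}I_j\le(2-\varepsilon)\log k$, every selector consistent for $\{\gamma\}$ includes an inactive covariate with probability tending to one, along some sequence $(b,\gamma_t)$ with $b\in\mathcal B_\tau$.*

**Proof.** *Step 1: sparse directions.* Obtain $u_j$ by deleting the entries of $\theta_j$ smaller than $1/\ell$ in absolute value and dividing by $\omega_j$. For large $p$, its $j$th entry is $1$, and $\|u_j-\theta_j/\omega_j\|_2^2\le C/\ell$. Its support $M_j$ has at most $L\ell$ elements. By symmetry of $\Sigma^{-1}$, each $M_j$ meets at most $(L\ell)^2$ of these supports. Hence at least $k/(L\ell)^2$ indices in $D$ have pairwise disjoint supports.

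Among them, let $D'$ consist of the $k'=\lfloor k/\ell^3\rfloor$ indices with the smallest $\|\beta_{M_j}\|_2$, and let $M=\bigcup_{j\in D'}M_j$. Then

$$\|\beta_M\|_2^2\le C/\ell,\qquad|M|=o(s),\qquad\log k'\sim\log k.$$

*Step 2: a cube of models.* Obtain $\beta'$ from $\beta$ by four operations, in this order:

1. set the entries in $M$ to zero;
2. keep only the $s-|M|$ slopes largest in absolute value;
3. multiply the vector by $1-1/\ell$;
4. delete the slopes smaller than $\tau$ in absolute value.

Each operation changes the vector by $o(1)$ in Euclidean norm. With $C_2=1+\max_j\|u_j\|_\infty$, define

$$b^\xi=\beta'+C_2\tau\,1_{M\setminus D'}+\tau\sum_{j\in D'}\xi_ju_j,\qquad\xi\in[0,1]^{D'}.$$

We have $\|b^\xi-\beta'\|_2\le C\tau\sqrt s=o(1/\ell)$, because $s\tau\to0$ and $s\ge p^c$. Thus $\|b^\xi\|_2\le r$ and $\|b^\xi-\beta\|_2\to0$, uniformly in $\xi$. At each vertex $\xi\in\{0,1\}^{D'}$, we have $b^\xi\in\mathcal B_\tau$, and $j\in D'$ is active exactly when $\xi_j=1$.

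Let $P_\xi$ be the law with coefficient $b^\xi$ and mechanism $\gamma_t$, where $t=b^\xi-b^{\mathbf 1}$. At the vertex $\mathbf 1=(1,\ldots,1)$ the mechanism is $\gamma$.

*Step 3: likelihood ratios.* Changing $\xi_j$ by $h\in[-1,1]$ adds $x=h\tau u_j^{\mathrm T}Z$ to both $X^{\mathrm T}b^\xi$ and $t^{\mathrm T}Z$. The full-data log density has bounded first and second derivatives in $x$. The full-data likelihood ratio with respect to $P_\xi$ is therefore

$$\Lambda=1+h\tau q_{\xi j}+O(x^2e^{C|x|}),\qquad q_{\xi j}=u_j^{\mathrm T}Z\,\{Y-\mu_{b^\xi}+\chi-E_{\gamma_t}(\chi\mid Y,Z)\}.$$

The observed likelihood ratio is $R\Lambda+(1-R)E_\xi(\Lambda\mid W)$. It has the form required in Lemma 3, with

$$f_j=h\{Rq_{\xi j}+(1-R)E_\xi(q_{\xi j}\mid W)\}.$$

The fourth moment conditions follow from (C1). Since the $u_j$ have bounded norms and disjoint supports, $E(\sum_jc_jf_j)^2\le C\sum_jc_j^2$ for all real $c_j$. Lemma 2(d) gives $Ef_j^2=h^2I_j+o(1)$, uniformly in $\xi$ and $j$. Finally, $\tau\le1/k'$ for large $p$ by (C2), and $n\tau^2\le C\log k'$ because $I_j\ge c$.

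*Step 4: proof of (i).* For a vertex $\xi$, let $Q_{\xi j}$ be the law at the midpoint of its $j$th edge, and let $A_\xi=\{\widehat S=S(b^\xi)\}$. Lemma 3 with $h=\pm1/2$ gives, uniformly in $\xi$,

$$P_\xi^n(A_\xi)\le\frac1{k'}\sum_{j\in D'}Q_{\xi j}^n(A_\xi)+o(1).$$

The two ends of an edge share their midpoint and have disjoint events $A_\xi$. The average of the right side over all vertices is thus at most $1/2+o(1)$. This rules out consistency.

*Step 5: proof of (ii).* Let $Q_j$ be the law at the vertex $\mathbf 1-e_j$. Consistency for $\{\gamma\}$ gives $P_{\mathbf 1}^n(A_{\mathbf 1})\to1$. By Lemma 3 with $h=-1$, also $\max_jQ_j^n(A_{\mathbf 1})\to1$. On $A_{\mathbf 1}$ the index $j$ is selected, although it is inactive under $Q_j$. ∎

## Appendix D: Proofs of the theorems

**Proof of Theorem 1.** Take $a=1$ and $\chi=0$, so that every $\gamma_t$ equals $\gamma$. Put $f_j=\theta_j^{\mathrm T}Z(Y-\mu)$ and $\varrho_j=E(\Pi f_j)^2/Ef_j^2\in[0,1]$. Then

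$$V_jI_j=\Big(\frac{Ef_j^2}{J\omega_j}\Big)^2\Big(\varrho_j+\frac{1-\varrho_j}\delta\Big)\{\varrho_j+\delta(1-\varrho_j)\}.$$

The product of the last two factors is $1+\varrho_j(1-\varrho_j)(1-\delta)^2/\delta\le\kappa$, a case of Kantorovich's inequality. By Lemma 2(b) with $w=v$, the first factor is $1+o(1)$ outside a set of at most $\ell$ indices. Outside that set, $V_jI_j\le\kappa+o(1)$.

We claim that $n_V\le\{\kappa/4+o(1)\}n_0$. Otherwise, along a subsequence, there are a fixed $\zeta>0$, parameters $(\beta,\gamma)\in\mathcal B\times\Gamma$ and $k\le s$ such that

$$8V_{(k)}\log k\ge(1+\zeta)\kappa n_0\tau^2.$$

Lemma 2(c) forces $k\ge p^c$. Form $D$ from the $k$ indices with the largest $V_j$ by removing the exceptional ones. Then $\log|D|\sim\log k$, and

$$n_0\tau^2\max_{j\in D}I_j\le\frac{8+o(1)}{1+\zeta}\log|D|.$$

By Proposition 3(i), this contradicts the consistency of $\mathcal A$. The claim and Proposition 2 prove the theorem. Its last statement holds because, on $(0,1)$, the inequality $(1+\delta)^2\le16\delta$ is equivalent to $\delta\ge7-4\sqrt3$. ∎

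**Proof of Theorem 2.** Take $a$ as in (3). By (4) and Lemma 2(b),

$$V_j=\frac{E\{av(\theta_j^{\mathrm T}Z)^2\}}{J^2}=\frac{\omega_j}J+o(1)$$

for all but $\ell$ indices. Hence $V_{(k)}\le\omega_{(k-\ell)}/J+o(1)$ for $k>\ell$. For these $k$, we have $\log k\le\log(k-\ell)+\log(\ell+1)$, while $V_{(k)}\log k\le C\log\ell$ for $k\le\ell$. With Lemma 2(c), it follows that

$$n_V\le n_c+o(\tau^{-2}\log p)=n_c+o(n_0).$$

Proposition 2 now proves (i).

For the lower bounds, take

$$\chi=a\{\pi-\mu+(Y-\pi)/\delta\}-(Y-\mu).$$

This function is bounded, and $E(\chi\mid Z)=0$. By (3) and (4), also $E\{\chi(Y-\mu)\mid Z\}=0$. Since $Y$ is binary, these identities imply $E(\chi\mid Y,Z)=0$. Each $\gamma_t$ is again a misclassification mechanism. By (4) and Lemma 2(b),

$$I_j=\frac{E\{av(\theta_j^{\mathrm T}Z)^2\}}{\omega_j^2}=\frac J{\omega_j}+o(1)$$

for all but $\ell$ indices.

Choose $(\beta,\gamma)$ to attain the infimum in $n_c$ within a factor $1+o(1)$, and choose $k$ to attain the maximum. In both (ii) and (iii), the existence of a consistent selector forces $k\ge p^c$, by Lemma 2(c). Form $D$ from the $k$ indices with the largest $\omega_j$ by removing the exceptional ones. Then

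$$n\tau^2\max_{j\in D}I_j\le\{2n/n_c+o(1)\}\log|D|.$$

Part (ii) follows from Proposition 3(ii), and part (iii) from Proposition 3(i). ∎

**Proof of Theorem 3.** Conditions (C1)–(C4) hold, with $\omega_j=1$ for $j\le s$ and $\omega_j=\vartheta$ otherwise. At $\beta=0$ we have $v=1/4$, $\rho=1/2$ and $a=2\delta/(1+\delta)$. Therefore

$$n_c\ge\frac{4(1+\delta)}\delta\cdot\frac{\log s}{\tau^2}.$$

Put $\bar\delta=(1+\delta)/2$ and $n_0=\lceil32(1+\varepsilon)(\log s)/(\bar\delta\tau^2)\rceil$. The stated bound on $n_c/n_0$ follows, and it remains to construct a consistent selector.

Fix a small $\zeta>0$. Use a fraction $\zeta$ of the $n_0$ observations to obtain $\widehat\beta$ satisfying (5), and condition on it. Let $N$ be the number of remaining observations. The variable $\widetilde Y=\sqrt2(Y^*-\gamma_{01})$ has mean $\mu$ and variance at most $1/2$ given $Z$. Hence the residual

$$\varrho=R(Y-\widehat\mu)+\tfrac12(1-R)(\widetilde Y-\widehat\mu)$$

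satisfies $E(\varrho\mid Z)=\bar\delta(\mu-\widehat\mu)$ and $E(\varrho^2\mid Z)\le\bar\delta/4+(\mu-\widehat\mu)^2$.

Compute $H=E(\widehat vXX^{\mathrm T})$ from the given Gaussian law, and set

$$\widetilde\beta=\widehat\beta+(N\bar\delta)^{-1}\sum_iH^{-1}X_i\varrho_i.$$

By Taylor expansion, each coordinate has bias $O(\|\widehat\beta-\beta\|_2^2)=O(s\tau^2)=o(\tau)$. Since $\widehat v\ge1/4-(X^{\mathrm T}\widehat\beta)^2/16$, we have $H\succeq(1-\zeta)\bar\Sigma/4$ for sufficiently small $r$ and large $p$. The variable $\bar\delta^{-1}e_j^{\mathrm T}H^{-1}X\varrho$ is thus uniformly sub-Gaussian, with variance at most

$$\frac{4\omega_j}{\bar\delta(1-\zeta)^2}+o(1).$$

Chernoff's bound, applied as in Proposition 1, gives

$$P(|\widetilde\beta_j-\beta_j|\ge\tau/2)\le2\exp\Big[-\{(1+\varepsilon)(1-\zeta)^3-o(1)\}\frac{\log s}{\omega_j}\Big].$$

Choose $\zeta$ so that $(1+\varepsilon)(1-\zeta)^3>1$. The sum of these bounds over $j$ then tends to zero, because $(\log s)/\vartheta\sim\log p$. Thus $\{j\ge1:|\widetilde\beta_j|>\tau/2\}$ is consistent for $\Gamma$.

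Since $\varepsilon$ is arbitrary, Theorem 2(ii) shows that no factor below $\kappa/4$ is possible in Theorem 1. No factor below $1$ is possible either: applying it repeatedly would give consistent selectors that contradict Lemma 2(c). ∎
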